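# Advice Halves the Unexplained Degree: Knowledge-Based Polynomial Kernel Classifiers on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advice rule assigns a label to a whole region of the input space. We ask how many examples such rules save for polynomial classifiers of fixed degree $p$ on standard Gaussian data in $\mathbb R^n$, where order $n^p$ examples are needed without advice. Suppose that the rules cover a constant mass, and that every nonzero polynomial of degree less than $s$ contradicts them on a constant mass. We prove that $n^{\lfloor (p-s)/2\rfloor}\,\mathrm{poly}(1/\varepsilon)$ examples then suffice for error $\varepsilon$. The regions may be arbitrary, and the rules may be wrong on a mass that is exponentially small in a power of $1/\varepsilon$. For $s\ge1$, the exponent is optimal for every such advice that a degree-$s$ polynomial satisfies with constant margin. For polyhedral rules and noise-free labels, a polynomial-time incremental algorithm attains the same exponent. In particular, one true rule of constant mass per class makes the sample complexity of quadratic classifiers independent of the dimension, and that of cubic and quartic classifiers at most linear.

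## 1 Introduction

We determine how much labeled data a polynomial-kernel classifier on Gaussian inputs saves by taking advice. Knowledge-based support vector machines [11] accept rules such as

$$(x_2\ge 1)\wedge(x_5-x_9\le 0)\ \Rightarrow\ (\text{class}=+1).$$

Kunapuli et al. [14] developed an online method for such rules, the Adviceptron. They observed that a handful of rules can replace many examples, and named kernels as a direction for future work. Batch formulations with kernels exist [12, 15], but they do not tell us what the advice is worth.

It is not obvious that it is worth much. A kernel of degree $p$ has order $n^p$ free parameters, and the rules may be silent on 99% of the inputs. We show that they nevertheless reduce the *exponent* of the sample complexity, by an amount that depends on a single integer. This is the degree $s$ that a polynomial needs in order to agree with the rules alone. The advice accounts for $s$ of the $p$ degrees, and the data have to pay for only half of the rest:

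$$r=\left\lfloor\frac{p-s}{2}\right\rfloor .$$

We prove three results, all for fixed $p$ and independent standard Gaussian inputs. The parameter $\alpha$ measures the strength of the advice (Definition 1).

- For arbitrary measurable rules, $n^r(\alpha\varepsilon)^{-O(1)}$ examples suffice for error $\varepsilon$ (Theorem 1). No margin is assumed.
- For $m$ polyhedral rules with $k$ constraints in total, and noise-free labels, a polynomial-time algorithm uses $n^r\,\mathrm{poly}(m,\log k,\log n,1/\alpha,1/\varepsilon)$ examples (Theorem 2).
- For *every* advice that gives both classes constant mass and is satisfied with constant margin by a polynomial of degree $s$, order $n^r$ examples are needed to reach a small constant error (Theorem 3).

The upper bounds allow the rules to be wrong on an exponentially small mass. Section 5 shows that a condition of this form is necessary.

The proofs rest on moving a Gaussian input a long way along a polynomial vector field without changing the probability that it satisfies a rule. Along this motion the classifier is close to a polynomial in time. The leading coefficient of that polynomial must itself respect the advice, which forces many coefficients to be nearly zero.

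Our notation is as follows. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line. The standard Gaussian measure is $\gamma$, the Euclidean norm of a vector or tensor is $|\cdot|$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. We write $A\lrcorner U$ for the contraction of all slots of a tensor $A$ against some slots of $U$, so that $|A\lrcorner U|\le|A||U|$. Splitting the slots of $A$ into two nonempty groups gives a matrix, called a *flattening*. The largest operator norm of a flattening is $\operatorname{flat}(A)$, and $\operatorname{flat}(A)=0$ for vectors.

## 2 Knowledge-Based Kernel Classifiers

The kernel $(1+\mathbf x'\tilde{\mathbf x})^p$ yields the classifiers $\operatorname{sign}f$, where $f$ is a polynomial of degree at most $p$. A learner receives independent examples $(\mathbf x,y)$ with $\mathbf x\sim\gamma$ and $y=\operatorname{sign}f(\mathbf x)$. Its error is the probability of misclassifying a fresh example.

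*Advice* is a measurable function $z:\mathbb R^n\to\{-1,0,+1\}$ known to the learner, where $0$ means that no rule applies. It is *polyhedral* if it is given by rules

$$D_i\mathbf x\le\mathbf d^i\ \Rightarrow\ \text{class}=z_i,\qquad i=1,\dots,m,$$

with oppositely labeled regions disjoint. In that case we scale the $k$ rows of $D_1,\dots,D_m$ to unit length and call the set of these rows $\mathcal N$.

**Definition 1.** *Let $0\le s\le p$ and $0<\alpha\le1/2$. The advice is $(s,\alpha)$-informative if $\gamma(z\ne0)\ge\alpha$, and $\gamma(zh<0)\ge\alpha$ for every nonzero polynomial $h$ of degree less than $s$.*

Any rule of mass $\alpha$ is $(0,\alpha)$-informative. Any two rules of mass $\alpha$ with opposite labels are $(1,\alpha)$-informative. A family of $s+1$ disjoint parallel slabs of mass $\alpha$ with alternating labels is $(s,\alpha)$-informative. Indeed, on almost every line perpendicular to the slabs, $h$ has fewer than $s$ sign changes, so it is wrong almost everywhere on one of the slabs.

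Throughout Sections 3 and 4 the advice is $(s,\alpha)$-informative and $r=\lfloor(p-s)/2\rfloor$. The target belongs to

$$\mathcal F_\eta=\{f:\ \deg f\le p,\ \|f\|=1,\ \gamma(zf<0)\le\eta\}.$$

Thus $\eta=0$ is hard advice and $\eta>0$ is soft advice.

We use three standard facts about a polynomial $h$ of degree at most $b\le C$ in Gaussian variables. In the first two, $h$ may take values in a Euclidean space [13].

**(F1)** With $\mathrm{He}_j$ the Hermite tensor of order $j$ and $H_j=\mathbb E\nabla^jh$, we have $h=\sum_j\langle H_j,\mathrm{He}_j\rangle/j!$ and $\|h\|^2=\sum_j|H_j|^2/j!$. Hence $\|\nabla h\|\le\sqrt b\,\|h\|$. Also, for $\rho$-correlated standard Gaussians, $\|h(\mathbf x)-h(\bar{\mathbf x})\|^2\le2b(1-\rho)\|h\|^2$.

**(F2)** For $q\ge2$, $(\mathbb E|h|^q)^{1/q}\le(q-1)^{b/2}\|h\|$. Hence $\Pr(|h|>t\|h\|)\le C\exp(-ct^{2/b})$.

**(F3)** If $h\ne0$ is scalar, then $\Pr(|h|\le t\|h\|)\le Ct^{1/b}$ [3].

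For the target we write $F_j=\mathbb E\nabla^jf$. This tensor is symmetric, and $|F_j|\le\sqrt{j!}$.

## 3 Incremental Learning with Polyhedral Advice

The algorithm builds its hypothesis one feature at a time. Put $j^*=\min(j,2r)$. An *atom* of order $j$ is, up to the order of its slots, a tensor

$$\Theta=\pm\,\boldsymbol\nu_1\otimes\cdots\otimes\boldsymbol\nu_{j-j^*}\otimes G_1\otimes\cdots\otimes G_l. \tag{1}$$

Here $\boldsymbol\nu_i\in\mathcal N$, and the $G_i$ are unit tensors whose orders lie in $[1,r]$ and sum to $j^*$. The *feature* of $\Theta$ is the polynomial $\langle\Theta,\mathrm{He}_j\rangle$, whose norm is at most $\sqrt{j!}$.

Section 4 shows that the target is close to a short combination of features. The advice supplies the vectors $\boldsymbol\nu_i$, and the tensors $G_i$ are estimated from data. For a target error $\varepsilon$ and a large constant $C$, set

$$L=\frac{m\log(3k)}{\alpha\varepsilon},\qquad\beta=L^{-C},\qquad\omega=\frac{\beta^2}{12p^2},\qquad J=\lceil p!/\omega\rceil,\qquad\Delta=\frac{\beta}{8J^p}.$$

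Given the current hypothesis $g$, an example receives the weight $\psi=y/(1+e^{yg(\mathbf x)})$. A *batch* consists of $T$ fresh examples.

### 3.1 Proposing Features Using the Advice

**Update Rule 1 (Computing candidates from $g$).** *Draw two batches. For each $0\le j\le p$ and each choice of $\boldsymbol\nu_1,\dots,\boldsymbol\nu_{j-j^*}\in\mathcal N$, let*

$$Z=\psi\cdot(\boldsymbol\nu_1\otimes\cdots\otimes\boldsymbol\nu_{j-j^*})\lrcorner\,\mathrm{He}_j(\mathbf x).$$

*For each $1\le a\le\min(r,j^*)$, view $Z$ as an $n^a\times n^{j^*-a}$ matrix with batch means $\hat M_1,\hat M_2$. Keep the top $J$ left singular vectors of $\hat M_1\hat M_2'$, or all of them if $n^a<J$. The candidates are the features of the atoms (1) in which every $G_i$ is a kept vector.*

### 3.2 Updating the Hypothesis

**Update Rule 2 (Computing the next $g$).** *On a third batch, estimate $\mathbb E[\psi h]$ for every candidate $h$ by a median of means. Choose the $h$ with the largest estimate, and replace $g$ by $g+(\Delta/p!)\,h$.*

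**Algorithm 1** Incremental kernel learning with polyhedral advice

1. **input:** the advice sets, and $p,s,\alpha,\varepsilon$
2. **initialize:** $g=0$
3. **for** $\lceil p!/\Delta^2\rceil$ rounds, apply Update Rules 1 and 2
4. **return** the iterate with the fewest errors on a final batch

## 4 Analysis

We first show that the tensors $F_j$ are nearly annihilated by many test tensors, and then derive both upper bounds from this. The lemmas of this section are proved in the appendix.

### 4.1 Shifting the Input

Let $\boldsymbol\xi_0,\dots,\boldsymbol\xi_p$ be independent standard Gaussian vectors. For $0<\kappa\le1/2$, put $\rho=\sqrt{1-\kappa^2}$, $\lambda=\rho/\sqrt p$, and

$$\bar{\mathbf x}=(\boldsymbol\xi_1+\dots+\boldsymbol\xi_p)/\sqrt p,\qquad\mathbf x=\rho\bar{\mathbf x}+\kappa\boldsymbol\xi_0.$$

A *shift* is a random vector $\mathbf v$ that depends only on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{p-1}$. A tensor $A$ of order $a\in[1,p]$ defines the shift

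$$\mathbf v_A=\lambda^{1-a}A(\,\cdot\,,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{a-1}),\qquad\|\mathbf v_A\|\le C|A|.$$

Adding $\mathbf v$ to $\mathbf x$ amounts to replacing $\boldsymbol\xi_p$ by $\boldsymbol\xi_p+\mathbf v/\lambda$, which leaves all shifts unchanged. The new joint law has relative entropy $\|\mathbf v\|^2/(2\lambda^2)\le p\|\mathbf v\|^2$ with respect to the old one. By the data processing inequality, an event of probability at most $e^{-K}$ has, after the replacement, probability at most

$$(p\|\mathbf v\|^2+1)/K. \tag{2}$$

Let $\varphi_\pm(\mathbf w)=\Pr(z(\mathbf w+\kappa\boldsymbol\xi_0)=\pm1)$. We call the advice *$\delta$-stable under $\mathbf v$* if, for both signs,

$$\mathbb E|\varphi_\pm(\rho\bar{\mathbf x}+\mathbf v)-\varphi_\pm(\rho\bar{\mathbf x})|\le\delta.$$

The first lemma says that when $\operatorname{flat}(A)$ is small, one derivative along $\mathbf v_A$ lowers the degree by $a$.

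**Lemma 1.** *Let $A_1,\dots,A_l$, with $l\le\max(p,2)$, have orders $a_i\in[1,p]$, norms at most $1$, and $\operatorname{flat}(A_i)\le\tau$.*

1. *If $a_1=a_2=a$, then $\|\mathbf v_{A_1}'\mathbf v_{A_2}-\lambda^{2-2a}\langle A_1,A_2\rangle\|\le C\tau$.*
2. *If $\deg f\le p$, $\|f\|=1$, $S\ge1$ and $|\sigma_i|\le S$, then*

$$\Big\|f\Big(\mathbf x+\sum_i\sigma_i\mathbf v_{A_i}\Big)-\sum_{\mu}\frac{\sigma^\mu}{\mu!}\,A^{\otimes\mu}\lrcorner\nabla^{\mu\cdot a}f(\mathbf x)\Big\|\le CS^p\tau. \tag{3}$$

*Here $A^{\otimes\mu}=\bigotimes_iA_i^{\otimes\mu_i}$, and $\mu$ ranges over multi-indices with $\mu\cdot a=\sum_i\mu_ia_i\le p$.*

**Lemma 2.** *Let $f\in\mathcal F_\eta$, and let the advice be $\delta$-stable under $\mathbf v$. Suppose that $q$ is a polynomial of degree at most $p$ and that*

$$\|f(\mathbf x+\mathbf v)-q(\mathbf x)\|\le\delta,\qquad\kappa\|q\|\le\delta,\qquad p\|\mathbf v\|^2+1\le\delta\log(1/\eta).$$

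*Then $\gamma(zq<-3)\le C\delta$.*

**Lemma 3.** *Let $q_t=\sum_{j=0}^pt^jh_j$, where the $h_j$ are polynomials of degree at most $p$ and norm at most a constant $C_0\ge1$. Let $j_0\ge1$, and suppose that $h_j=0$ or $\deg h_j<s$ for every even $j\ge j_0$. There is $C$ such that, for $\delta\le\alpha$: if $\gamma(zq_t<-3)<\alpha/4$ for all $|t|\le\delta^{-C}$, then $\|h_j\|\le\delta$ for all $j\ge j_0$.*

Together these give the central estimate.

**Lemma 4.** *There is $C$ with the following property. Let $\delta\le\alpha$, $\kappa=\delta^C$, $\eta\le e^{-1/\kappa}$ and $f\in\mathcal F_\eta$. Let $A_1,\dots,A_l$ have positive orders with sum $w\le p$, norms at most $1$, and $\operatorname{flat}(A_i)\le\kappa$. Suppose that the advice is $\kappa$-stable under $\sum_i\sigma_i\mathbf v_{A_i}$ whenever all $|\sigma_i|\le1/\kappa$. If $w>2r$, or if $l=1$ and $w>r$, then*

$$|(A_1\otimes\cdots\otimes A_l)\lrcorner F_j|\le\delta\qquad(w\le j\le p).$$

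### 4.2 Arbitrary Advice

Whatever the advice is, it is stable under every flat tensor that is nearly orthogonal to a certain finite set. The size of this set does not depend on $n$.

**Lemma 5.** *For $\kappa\le1/2$ and $1\le a\le p$, there are $\tau=\kappa^C\le\kappa$ and a set $\mathcal D$ of at most $\exp(\kappa^{-C})$ tensors of order $a$ and norm at most $1$, with the following property. If $|A|\le1$, $\operatorname{flat}(A)\le\tau$, and $|\langle A,B\rangle|\le\tau$ for all $B\in\mathcal D$, then the advice is $\kappa$-stable under $\sigma\mathbf v_A$ for all $|\sigma|\le1/\kappa$.*

**Theorem 1.** *For each $p$ there is $C$ such that the following holds. Let the advice be $(s,\alpha)$-informative, $0<\varepsilon\le1/2$, and $\eta\le\exp(-(\alpha\varepsilon)^{-C})$. Then $\mathcal F_\eta$ has an $\varepsilon$-net in $L^2(\gamma)$ of size at most*

$$\exp\big(n^{r}(\alpha\varepsilon)^{-C}\big),\qquad r=\lfloor(p-s)/2\rfloor.$$

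*Moreover, some learner has expected error at most $\varepsilon$ on every $f\in\mathcal F_\eta$, using at most $n^r(\alpha\varepsilon)^{-C}$ Gaussian examples.*

*Proof.* For $0\le a\le p$, let $\mathcal C_a$ be the set of all tensors $B\lrcorner F_j/\sqrt{j!}$ of order $a$, where $f\in\mathcal F_\eta$, $a\le j\le p$ and $|B|\le1$. These tensors have norm at most $1$. Contracting one of them with a unit tensor gives a member of some $\mathcal C_b$.

We prove the following claim by induction on $a$, with $C$ depending on $a$.

> If $\delta\le\alpha$ and $\eta\le\exp(-\delta^{-C})$, then $\mathcal C_a$ can be partitioned into at most $\exp(n^r\delta^{-C})$ cells of diameter at most $\delta$.

For $a\le r$ this is the volume bound in dimension $n^a$. Let $a>r$. Lemmas 4 and 5, applied with accuracy $\delta^2/4$, give $\tau\ge\delta^C$ and a set $\mathcal D$ of size at most $\exp(\delta^{-C})$ such that

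$$|A|\le1,\quad\operatorname{flat}(A)\le\tau,\quad\max_{B\in\mathcal D}|\langle A,B\rangle|\le\tau\quad\Longrightarrow\quad\sup_{U\in\mathcal C_a}|\langle A,U\rangle|\le\delta^2/4. \tag{4}$$

By induction, partition every $\mathcal C_b$ with $b<a$ into cells of diameter at most $\delta_1=\tau^3/12$. We attach two records to each $U\in\mathcal C_a$.

*First record.* For each flattening, take a singular value decomposition $U=\sum_i\sigma_iG_i\otimes H_i$. At most $4/\tau^2$ terms have $\sigma_i>\tau/2$. Record the number of these terms, and for each of them the cells containing $\sigma_iG_i=H_i\lrcorner U$ and $\sigma_iH_i=G_i\lrcorner U$.

*Second record.* Start from $V=0$. While some $B\in\mathcal D$ has $|\langle U-V,B\rangle|>\tau$, add $\pm\tau B$ to $V$, using the sign of this inner product. As in the perceptron argument, each step lowers $|U-V|^2$ by at least $\tau^2$. Record the final $V$, which has at most $(2|\mathcal D|+1)^{1/\tau^2}$ possible values.

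There are at most $\exp(n^r\delta^{-C})$ pairs of records. Suppose that $U$ and $\tilde U$ have the same pair. Corresponding recorded terms satisfy $\sigma|G-\tilde G|\le2\delta_1$, and so

$$|\sigma G\otimes H-\tilde\sigma\tilde G\otimes\tilde H|\le\sigma|G-\tilde G|+|\sigma H-\tilde\sigma\tilde H|\le3\delta_1.$$

Every flattening of $U-\tilde U$ therefore has operator norm at most $12\delta_1/\tau^2+\tau=2\tau$. The second record gives $|\langle U-\tilde U,B\rangle|\le2\tau$ for all $B\in\mathcal D$. Thus (4) applies to $A=(U-\tilde U)/2$, and

$$|U-\tilde U|^2=2\langle A,U\rangle-2\langle A,\tilde U\rangle\le\delta^2.$$

This proves the claim.

Since $F_j/\sqrt{j!}\in\mathcal C_j$, (F1) turns these partitions into a $\sqrt{p+1}\,\delta$-net of $\mathcal F_\eta$. If $\|f-\tilde f\|\le\theta\le1$, then (F3) and Chebyshev's inequality show that the signs of $f$ and $\tilde f$ differ on a mass of at most

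$$\gamma(|f|\le\sqrt\theta)+\gamma(|f-\tilde f|>\sqrt\theta)\le C\theta^{1/(2p)}.$$

Take $\delta=(\alpha\varepsilon)^C$, so that some member of the net has error at most $\varepsilon/2$. As in [1], minimize the training error over the net. Hoeffding's inequality and a union bound give the sample size. $\square$

### 4.3 Polyhedral Advice

For polyhedral advice we replace the abstract net by explicit atoms. Let $\operatorname{fac}(A)$ be the largest value of $|\boldsymbol\nu\lrcorner A|$ over all $\boldsymbol\nu\in\mathcal N$ and all slots. For $A$ of order $a>r$, put

$$\operatorname{cor}(A)=\begin{cases}\operatorname{flat}(A),&r<a\le2r,\\ \operatorname{fac}(A),&a>2r.\end{cases}$$

In the first case $a\ge2$, so $\operatorname{fac}(A)\le\operatorname{cor}(A)$ in both cases.

**Lemma 6.** *There is $C$ such that the following holds. Let $\delta\le\alpha/(m\log(3k))$, $\eta\le\exp(-\delta^{-C})$ and $f\in\mathcal F_\eta$. If $A$ has order $a>r$, $|A|\le1$ and $\operatorname{cor}(A)\le\delta^C$, then $|A\lrcorner F_j|\le\delta$ for $a\le j\le p$.*

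**Lemma 7.** *For $b\le p$ and $0<c\le1$ there is $C=C(b,c)$ such that the following holds. Let $\Lambda\ge1$, $0<\delta\le1/2$ and $0\le\zeta\le(\delta/\Lambda)^C$. Let $U$ have order $b$ and norm at most $1$, and suppose that*

$$|A\lrcorner U|\le\Lambda(\operatorname{cor}(A)+\zeta)^c \tag{5}$$

*for all $A$ of norm at most $1$ and order in $(r,b]$, contracted against any slots. Then $U$ is within $\delta$ of a combination of atoms whose coefficients have absolute sum at most $(\Lambda/\delta)^C$.*

**Lemma 8.** *For each matrix $Z$ in Update Rule 1, with $M=\mathbb EZ$ and $T\ge n^r$, we have $|M|^2\le p!$ and*

$$\mathbb E\,|\hat M_1\hat M_2'-MM'|_{\mathrm{op}}\le C\log^C(3nT)\sqrt{n^r/T}.$$

**Theorem 2.** *For each $p$ there is $C$ such that the following holds. Let the advice be $(s,\alpha)$-informative and polyhedral, with $m$ rules and $k$ constraints in total. Let $0<\varepsilon\le1/2$, $L=m\log(3k)/(\alpha\varepsilon)$ and $\eta\le\exp(-L^C)$. For a suitable batch size, Algorithm 1 has expected error at most $\varepsilon$ on every $f\in\mathcal F_\eta$, and uses at most*

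$$n^{\lfloor(p-s)/2\rfloor}\,(L\log(3n))^C$$

*Gaussian examples with noise-free labels. In real arithmetic with singular value decompositions, its running time is polynomial in $n$, $k$ and $L$.*

*Proof.* Let $C_1$ be the constant of Lemma 6. We first check that $U=F_j/\sqrt{j!}$ satisfies (5) with $\Lambda=m\log(3k)/\alpha$ and $c=1/C_1$, for any $\zeta>0$ such that $\eta\le e^{-1/\zeta}$. Put $\delta=(\operatorname{cor}(A)+\zeta)^c$. If $\delta>1/\Lambda$, then (5) is trivial. Otherwise it follows from Lemma 6.

By Lemma 7 and (F1), for any fixed $c_1>0$ the target is therefore within $c_1\varepsilon^{p+1}$ of a combination of features whose coefficients have absolute sum at most $L^C$.

Consider a round in which $\Pr(yg\le0)\ge\varepsilon/2$, and condition on the past. By (F3),

$$\mathbb E[\psi f]=\mathbb E\frac{|f|}{1+e^{yg}}\ge\tfrac12\,\mathbb E\big[|f|\,\mathbf 1\{yg\le0\}\big]\ge2c_1\varepsilon^{p+1}$$

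for a suitable $c_1$. Since $|\psi|\le1$, the feature $h$ of some atom (1) has $\mathbb E[\psi h]\ge\beta$. For its $j$ and its vectors $\boldsymbol\nu_i$, the symmetric tensor $M=\mathbb EZ$ then satisfies

$$|\langle M,G_1\otimes\cdots\otimes G_l\rangle|\ge\beta.$$

Take $T=\lceil n^r(L\log(3n))^C\rceil$. By Lemma 8 and Markov's inequality, the matrices belonging to this $M$ all satisfy $|\hat M_1\hat M_2'-MM'|_{\mathrm{op}}\le\omega$. The failure probability can be made smaller than any prescribed power of $1/L$.

For one such matrix, let $\Pi$ be the projection onto the kept vectors. The $(J+1)$-st singular value of $MM'$ is at most $p!/J\le\omega$, so that of $\hat M_1\hat M_2'$ is at most $2\omega$. Hence

$$|(I-\Pi)M|_{\mathrm{op}}^2\le|(I-\Pi)MM'|_{\mathrm{op}}\le3\omega.$$

Replacing the $G_i$ by their projections, one at a time, changes the inner product with $M$ by at most $p\sqrt{3\omega}=\beta/2$. Expanding the projections in the kept vectors shows that some candidate has $\mathbb E[\psi h]\ge\beta/(2J^p)=4\Delta$.

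There are at most $C(kJ)^p$ candidates, and each $\psi h$ has variance at most $p!$. So all the estimates in Update Rule 2 are accurate to within $\Delta$, again with failure probability below any prescribed power of $1/L$. The chosen $h$ then has $\mathbb E[\psi h]\ge2\Delta$. The logistic loss $\ell(g)=\mathbb E\log(1+e^{-yg})$ satisfies

$$\ell(g+th)\le\ell(g)-t\,\mathbb E[\psi h]+t^2\|h\|^2/8,$$

so the round lowers it by at least $\Delta^2/p!$.

Since $\ell(0)<1$ and $\ell\ge0$, this cannot happen in every round. Unless an estimate fails, some iterate therefore has error below $\varepsilon/2$, and the final batch selects one with error at most $3\varepsilon/4$. We choose $T$ so that the total failure probability is at most $\varepsilon/4$.

There are at most $L^C$ rounds. Each handles at most $Ck^p$ matrices with at most $n^p$ entries. This gives the bounds on samples and time. $\square$

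## 5 Lower Bounds

We now show that the exponent cannot be lowered for any advice that is satisfied with a margin.

Fix $1\le b\le p$ and $n\ge p$. Let $\phi(\mathbf x)$ be the tensor product of $b$ disjoint blocks of $\lfloor n/b\rfloor$ coordinates of $\mathbf x$. It has dimension $N\ge cn^b$, and $\mathbb E\phi\phi'=I$. Consider the random polynomial $g=\mathbf w'\phi/\sqrt N$, where $\mathbf w$ is standard Gaussian.

**Lemma 9.** *Condition on $T$ training inputs, on the values of $g$ at them, and on a test input $\mathbf x$. Except with probability $C/n+5T/N$, the conditional law of $g(\mathbf x)$ is Gaussian with mean in $[-1,1]$ and variance in $[1/4,2]$.*

*Proof.* Let $\Pi$ project onto the span of the values of $\phi$ at the training inputs. The conditional mean is $\mathbf w'\Pi\phi(\mathbf x)/\sqrt N$, and the conditional variance is $(|\phi(\mathbf x)|^2-|\Pi\phi(\mathbf x)|^2)/N$. Both the squared mean and $|\Pi\phi(\mathbf x)|^2/N$ have expectation at most $T/N$. Apply Markov's inequality to them at the levels $1$ and $1/4$. Chebyshev's inequality on each block gives $|\phi(\mathbf x)|^2/N\in[1/2,2]$, except with probability $C/n$. $\square$

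**Theorem 3.** *Let $z$ be any advice with $\gamma(z=1)\ge\alpha$ and $\gamma(z=-1)\ge\alpha$. Suppose that a polynomial $f_0$ of degree at most $s$ satisfies $zf_0\ge1$ wherever $z\ne0$. Put $\varepsilon_0=\alpha^2/\|f_0\|^4$, and assume that $r=\lfloor(p-s)/2\rfloor\ge1$ and $n\ge C/\varepsilon_0$. Then every learner that uses at most $c\varepsilon_0n^r$ Gaussian examples has expected error at least $c\varepsilon_0$ on some $f\in\mathcal F_0$.*

*Proof.* Let $\Gamma=\{-2/3\le f_0\le-1/3\}$. Clipping $f_0$ to $[-2/3,-1/3]$ gives a function of variance at least $\alpha/18$. The Gaussian Poincaré inequality, Cauchy–Schwarz, (F1) and (F2) give

$$\alpha/18\le\mathbb E[|\nabla f_0|^2\mathbf 1_\Gamma]\le C\|f_0\|^2\sqrt{\gamma(\Gamma)}.$$

Thus $\gamma(\Gamma)\ge c\varepsilon_0$.

Take $b=r$, and let the target be the normalization of

$$f=f_0\,(1+g^2)+1.$$

It has degree at most $p$, and $zf\ge0$ everywhere. On $\Gamma$ its label is $+1$ if $g^2<1/2$, and $-1$ if $g^2>2$.

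The information in Lemma 9 determines the training labels. When $\mathbf x\in\Gamma$ and the conclusion of that lemma holds, both test labels have conditional probability at least $c$. So the error, averaged over $g$, is at least $c(\gamma(\Gamma)-C/n-5T/N)$. The theorem follows. $\square$

If the alternating slabs of Section 2 are separated by gaps, they satisfy the hypotheses of all three theorems for every $1\le s\le p-2$, with constants independent of $n$.

The last paragraph of the proof applies to three further settings.

- **No advice.** Take $f=g$ and $b=p$. For large $n$, a small constant error requires $cn^p$ examples.
- **One rule.** For $x_1\ge0\Rightarrow+1$ and $p\ge2$, take $f=x_1+g^2$, $b=\lfloor p/2\rfloor$ and $\Gamma=\{-2\le x_1\le-1/2\}$. So the exponent in Theorem 1 is also sharp for $s=0$.
- **Soft advice.** For the rules $x_1\ge1\Rightarrow+1$ and $x_1\le-1\Rightarrow-1$, take $f=x_1+\varepsilon g$, $b=p$ and $\Gamma=\{|x_1|\le\varepsilon\}$. Except with probability $C/n$ we have $\|g\|\le2$. By (F2), the rules are then wrong on a mass of at most $C\exp(-c\varepsilon^{-2/p})$. Yet for $n\ge C/\varepsilon$, error $c\varepsilon$ requires $c\varepsilon n^p$ examples. So $\eta$ does have to be exponentially small in a power of $1/\varepsilon$.

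## 6 Conclusions and Related Work

On Gaussian data, advice that robustly requires degree $s$ reduces the sample complexity of a degree-$p$ classifier from order $n^p$ to order $n^{\lfloor(p-s)/2\rfloor}$. This is optimal whenever the advice covers both classes and degree $s$ satisfies it with a margin. For polyhedral rules the exponent is attained in polynomial time.

The regret bound in [14] concerns linear classifiers and does not quantify a saving in examples. Tulabandhula and Rudin [20] bound the complexity of linear predictors under linear, quadratic and conic side constraints. For $p=1$, a dimension-free net can also be obtained from Gaussian concentration and Sudakov's minoration. Talagrand [18] proved a minoration for chaos of order two, which applies to families with a bounded supremum.

The closest learning results are those of Eskenazis and Ivanisvili [7] and of Eskenazis, Ivanisvili and Streck [8]. They show that low-degree polynomials bounded on the whole Boolean cube have logarithmic sample complexity and entropy. Advice gives only one-sided information on part of the space, and Theorem 3 shows that the answer is then different. Blekherman [2] showed that nonnegative polynomials greatly outnumber sums of squares in volume. In contrast, Theorem 1 with $z\equiv1$ shows that at a fixed $L^2$ scale their entropy has no larger order than that of squares.

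Several of our tools are borrowed. Flatness is the eigenregularity of De and Servedio [5], and is related to the contraction criterion of Nualart and Peccati [17]. The splitting in Lemma 6 is a weak regularity argument in the style of [10, 5]. The potential in Lemma 7 adapts DeVore and Temlyakov's analysis of the pure greedy algorithm [6]. Estimating singular spaces of unbalanced flattenings from an unbiased Gram matrix follows Montanari and Sun [16]. The outer loop of Algorithm 1 is gradient boosting [9].

Our analysis has limits. The inputs must be independent and Gaussian, so we obtain no mistake bound for adversarial sequences. The exponents $C$ grow with $p$ and have not been optimized. We also do not know an efficient algorithm for general non-polyhedral advice.

## Appendix

### Proof of Lemma 1

Let $A$ have order $a$ and $\operatorname{flat}(A)\le\tau$. Let $\Phi$ be a tensor-valued polynomial of degree at most $p$ in the vectors $\boldsymbol\xi_b$. We claim that

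$$\|\mathbf v_A\lrcorner\Phi-\lambda^{1-a}A\lrcorner\nabla_{\boldsymbol\xi_1}\cdots\nabla_{\boldsymbol\xi_{a-1}}\Phi\|\le C\tau\|\Phi\|. \tag{6}$$

Here slot $0$ of $A$ meets a slot of $\Phi$, and slot $b$ meets $\nabla_{\boldsymbol\xi_b}$.

Multiplication by $\xi_{b,i}$ equals $\partial_{b,i}+\partial_{b,i}^*$, where $\partial^*$ is the adjoint in Gaussian $L^2$. Operators with different $b$ commute. Hence $\lambda^{a-1}\mathbf v_A\lrcorner\Phi$ is the sum, over $I\subseteq\{1,\dots,a-1\}$ with complement $I^c$, of

$$\sum_{(i_b)_{b\in I^c}}\ \prod_{b\in I^c}\partial^*_{b,i_b}\Big[\sum_{i_0,\,(i_b)_{b\in I}}A_{i_0\dots i_{a-1}}\prod_{b\in I}\partial_{b,i_b}\Phi_{i_0}\Big].$$

The term with $I^c=\emptyset$ is the main term of (6). In every other term, the bracket applies a flattening of $A$ to a tensor of derivatives of $\Phi$. By (F1), the array of brackets then has norm at most $C\tau\|\Phi\|$. Dualizing the gradient bound in (F1) gives

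$$\Big\|\sum_i\partial^*_{b,i}\Psi_i\Big\|\le C\Big(\sum_i\|\Psi_i\|^2\Big)^{1/2}$$

for polynomials $\Psi_i$ of bounded degree. Applying this once for each $b\in I^c$ proves (6).

Part 1 is (6) with $\Phi=\mathbf v_{A_2}$.

For part 2, Taylor's formula gives

$$f\Big(\mathbf x+\sum_i\sigma_i\mathbf v_{A_i}\Big)=\sum_{|\mu|\le p}\frac{\sigma^\mu}{\mu!}\Big(\bigotimes_i\mathbf v_{A_i}^{\otimes\mu_i}\Big)\lrcorner\nabla^{|\mu|}f(\mathbf x),\qquad|\mu|=\sum_i\mu_i.$$

On functions of $\mathbf x$ we have $\nabla_{\boldsymbol\xi_b}=\lambda\nabla$ for $b\ge1$. So (6) replaces $\mathbf v_A\lrcorner\Phi(\mathbf x)$ by $A\lrcorner\nabla^{a-1}\Phi(\mathbf x)$, which is again a polynomial in $\mathbf x$ of norm at most $C\|\Phi\|$.

Make this replacement for one shift at a time. Each error has bounded degree and norm at most $C\tau$. By Hölder's inequality and (F2), its norm is still at most $C\tau$ after contraction with the remaining shifts. The final main term is $A^{\otimes\mu}\lrcorner\nabla^{\mu\cdot a}f$, which is zero if $\mu\cdot a>p$. $\square$

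### Proof of Lemma 2

We may assume $\delta\le1$. Since $1-\rho\le\kappa^2$, (F1) gives $\|q(\mathbf x)-q(\bar{\mathbf x})\|\le C\delta$. So outside an event of probability $C\delta^2$, the numbers $f(\mathbf x+\mathbf v)$, $q(\mathbf x)$ and $q(\bar{\mathbf x})$ are within $1$ of each other. Therefore

$$\begin{aligned}\Pr(z(\mathbf x)=1,\ q(\mathbf x)<-3)&\le\Pr(z(\mathbf x)=1,\ q(\bar{\mathbf x})<-2)+C\delta\\&\le\Pr(z(\mathbf x+\mathbf v)=1,\ q(\bar{\mathbf x})<-2)+C\delta\\&\le\Pr(z(\mathbf x+\mathbf v)=1,\ f(\mathbf x+\mathbf v)<0)+C\delta.\end{aligned}$$

The middle step integrates out $\boldsymbol\xi_0$, which is independent of $(\bar{\mathbf x},\mathbf v)$, and uses stability. The last probability is at most $\delta$ by (2). The negative class is treated in the same way. $\square$

### Proof of Lemma 3

By (F3) there is $\theta=c\alpha^p$ such that $\gamma(|h|<2\theta)\le\alpha/8$ whenever $\deg h\le p$ and $\|h\|=1$. Put $\Lambda=4p/(\theta\sqrt\alpha)$.

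Suppose that $\|h_j\|>\delta$ for some $j\ge j_0$. Consider the times

$$t_i=(C_0/\delta)\Lambda^{1+3i},\qquad0\le i\le(p+1)^2.$$

All of them are at most $\delta^{-C}$. For any two indices $b$ with $h_b\ne0$, the ratio of their weights $t^b\|h_b\|$ lies in $[1/\Lambda,\Lambda]$ at no more than one of these times. So at some $t=t_i$, one weight $W=t^b\|h_b\|$ exceeds all the others by a factor $\Lambda$. Since $t\ge C_0\Lambda/\delta$, the weight of index $j$ exceeds every weight of index below $j_0$. Hence $b\ge j_0$, and $W\ge\delta t\ge\Lambda$.

Let $h=(\pm1)^bh_b/\|h_b\|$. We can choose the sign so that $\gamma(zh<0)\ge\alpha/2$. For even $b$ this follows from $\deg h_b<s$. For odd $b$ it follows from $\gamma(z\ne0)\ge\alpha$, because $h_b\ne0$ almost everywhere.

We have $\|q_{\pm t}/W-h\|\le p/\Lambda$, so $|q_{\pm t}/W-h|\le\theta$ outside a mass $\alpha/16$. On a mass of at least $\alpha/4$ we therefore have

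$$zq_{\pm t}\le-\theta W\le-\theta\Lambda<-3.$$

This contradicts the hypothesis. $\square$

### Proof of Lemma 4

We choose $\sigma$ as a function of $t$, and write the sum over $\mu$ in (3) as $q_t=\sum_jt^jh_j$.

If $l=1$ and $w>r$, take $\sigma_1=t$ and $j_0=1$. Then $h_j=A_1^{\otimes j}\lrcorner\nabla^{jw}f/j!$. For $j\ge2$, this is zero or has degree at most $p-2r-2<s$.

If $w>2r$, fix $\theta\in\{0,\dots,p\}^l$, and take $\sigma_i=\theta_it^{a_i}$ and $j_0=2r+1$. Then

$$h_j=\sum_{\mu\cdot a=j}\frac{\theta^\mu}{\mu!}\,A^{\otimes\mu}\lrcorner\nabla^jf.$$

For even $j\ge j_0$, this is again zero or of degree at most $p-2r-2<s$.

In both cases $\|h_j\|\le C$. To apply Lemma 3 with accuracy $c\delta$, we need only times for which all $|\sigma_i|\le S$, where $S=\delta^{-C}$ does not depend on $\kappa$. Suppose that $\kappa\le1/S$. By (3), the hypotheses of Lemma 2 then hold at these times, with $CS^{2p}\kappa$ in place of $\delta$. If $\kappa$ is a sufficiently high power of $\delta$, we obtain $\gamma(zq_t<-3)<\alpha/4$. Lemma 3 gives $\|h_j\|\le c\delta$ for all $j\ge j_0$.

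Put $B=A_1\otimes\cdots\otimes A_l$. In the first case, $B\lrcorner\nabla^wf=h_1$. In the second, it is the coefficient of $\theta_1\cdots\theta_l$ in $h_w$. By interpolation, this is a linear combination, with bounded coefficients, of the values of $h_w$ on the grid $\{0,\dots,p\}^l$. For small enough $c$, both cases give $\|B\lrcorner\nabla^wf\|\le\delta/\sqrt{p!}$. The lemma follows because, by (F1),

$$\|B\lrcorner\nabla^wf\|^2=\sum_{j\ge w}|B\lrcorner F_j|^2/(j-w)!.\qquad\square$$

### Proof of Lemma 5

We treat $\varphi=\varphi_+$. The final set $\mathcal D$ is the union of the sets obtained for the two signs. Since

$$\nabla\varphi(\mathbf w)=\kappa^{-1}\mathbb E[\boldsymbol\xi_0\mathbf 1\{z(\mathbf w+\kappa\boldsymbol\xi_0)=1\}],$$

the vector $\mathbf u=\kappa\nabla\varphi(\rho\bar{\mathbf x})$ has length at most $1$. Put $\theta=\kappa^3/2$ and $K=C_1\kappa^{-8}$, with $C_1$ large. Call a tensor $A$ with $|A|\le1$ and $\operatorname{flat}(A)\le\tau$ *exceptional* if

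$$\Pr(|\mathbf u'\mathbf v_A|>\theta)>e^{-K}.$$

Suppose that such an $A$ is not exceptional. By (2) and Cauchy–Schwarz, for $|t|\le1/\kappa$,

$$\mathbb E|\kappa\nabla\varphi(\rho\bar{\mathbf x}+t\mathbf v_A)'\mathbf v_A|\le\theta+\frac{C}{\kappa\sqrt K}\le\kappa^3.$$

Integrating over $t$ between $0$ and $\sigma$ proves $\kappa$-stability.

It remains to find a small $\mathcal D$ that detects all exceptional tensors. Choose exceptional tensors $A_1,A_2,\dots$ with $|\langle A_i,A_j\rangle|\le\tau$ for $i\ne j$, for as long as possible. Put

$$C_2=\lambda^{2-2a}+1,\qquad N=\lceil(2C_2/\theta^2+1)e^K\rceil.$$

We show that fewer than $N$ tensors can be chosen.

Suppose that there are $N$, and write $\mathbf v_i=\mathbf v_{A_i}$. By Lemma 1 and (F2), the inequalities

$$|\mathbf v_i|^2\le C_2,\qquad|\mathbf v_i'\mathbf v_j|\le\theta^2/2\quad(i\ne j)$$

all hold outside an event of probability $CN^2\exp(-c(\theta^2/\tau)^{1/p})$. This is at most $1/N$ when $\tau$ is a sufficiently high power of $\kappa$.

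Let $Q$ count the indices with $|\mathbf u'\mathbf v_i|>\theta$. Sum the corresponding vectors with the signs of $\mathbf u'\mathbf v_i$. When the inequalities above hold, we get

$$Q^2\theta^2\le\Big|\sum\pm\mathbf v_i\Big|^2\le C_2Q+Q^2\theta^2/2,$$

and so $Q\le2C_2/\theta^2$. Therefore $Ne^{-K}<\mathbb EQ\le2C_2/\theta^2+1$, which contradicts the choice of $N$.

Let $\mathcal D$ consist of the chosen tensors. By maximality, every exceptional $A$ has $|\langle A,B\rangle|>\tau$ for some $B\in\mathcal D$. $\square$

### Proof of Lemma 6

*Stability.* Let $\mathbf v=\sum_{i\le l}\sigma_i\mathbf v_{A_i}$, with $l\le p$, $|\sigma_i|\le1/\kappa$ and $\operatorname{fac}(A_i)\le\tau$. Then $\|\boldsymbol\nu'\mathbf v\|\le C\tau/\kappa$ for each $\boldsymbol\nu\in\mathcal N$. By (F2) with $q=2+\log k$,

$$\mathbb E\max_{\boldsymbol\nu\in\mathcal N}|\boldsymbol\nu'\mathbf v|\le C\tau\kappa^{-1}\log^{p/2}(3k).$$

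Nazarov's inequality [4, Theorem 2] concerns a polyhedron with at most $k$ unit normals. It states that raising every right-hand side by $t$ increases the Gaussian mass by at most $t(\sqrt{2\log k}+2)$.

Suppose that the maximum above is at most $t$ and that $z(\mathbf x+\mathbf v)\ne z(\mathbf x)$. Then for some rule, $\mathbf x$ satisfies $D_i\mathbf x\le\mathbf d^i+t\mathbf 1$ but not $D_i\mathbf x\le\mathbf d^i-t\mathbf 1$. Hence

$$\Pr(z(\mathbf x+\mathbf v)\ne z(\mathbf x))\le Cmt\sqrt{\log(3k)}+\frac{C\tau\log^{p/2}(3k)}{\kappa t}.$$

With $t=\sqrt\tau$ and $\tau\le(\kappa/(m\log(3k)))^C$, this is at most $\kappa$, which implies $\kappa$-stability.

So for $\delta$ and $\eta$ in the stated range, the conclusion of Lemma 4 holds whenever

$$\operatorname{flat}(A_i)\le\delta^{C_1}\quad\text{and}\quad\operatorname{fac}(A_i)\le\delta^{C_1}\quad\text{for all }i. \tag{7}$$

This proves the lemma for $r<a\le2r$.

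*Removing flatness.* Let $a>2r$. We prove the following by downward induction on $l$, with $C$ depending on $l$: if $A_1,\dots,A_l$ have total order $a$, norms at most $1$, and $\operatorname{fac}(A_i)\le\delta^C$, then $|(\bigotimes_iA_i)\lrcorner F_j|\le\delta$. The lemma is the case $l=1$. For $l=a$ all factors are vectors, and (7) applies.

For $l<a$, put $\theta=(\delta/2)^{C_1}$. Start from $R=A_i$. While $\operatorname{flat}(R)>\theta$, subtract from $R$ a singular term $\sigma G\otimes H$ of a flattening with $\sigma>\theta$. Each step lowers $|R|^2$ by $\sigma^2$, so there are at most $\theta^{-2}$ steps.

A step can be written as an orthogonal projection acting on the slots of $G$, and also as one acting on the slots of $H$. So it does not increase $\operatorname{fac}(R)$. Since $\sigma G=H\lrcorner R$ and $\sigma H=G\lrcorner R$, both $\operatorname{fac}(G)$ and $\operatorname{fac}(H)$ are at most $\delta^C/\theta$.

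Substitute these decompositions into $\bigotimes_iA_i$ and expand. By (7), the product of the remainders contributes at most $\delta/2$. There are at most $(1+\theta^{-2})^p$ other terms. Each has coefficient at most $1$ and more than $l$ factors. For large $C$, the induction hypothesis bounds each of them by $\delta/(2(1+\theta^{-2})^p)$. $\square$

### Proof of Lemma 7

We use induction on $b$. If $b\le r$, then $U$ is a multiple of an atom. Let $b>r$. Call a tensor $G\otimes H$, with unit factors placed on any slots, *elementary* in the following cases:

- $b\le2r$, and both factors have positive order;
- $b>2r$, and $G\in\mathcal N$.

For $R$ of order $b$, the largest inner product of $R$ with an elementary tensor is $\operatorname{cor}(R)$.

Put $R_0=U$. While $e_i=|R_i|^2>\delta^2/4$, choose an elementary $G_i\otimes H_i$ that attains $\sigma_i=\operatorname{cor}(R_i)$, and set $R_{i+1}=R_i-\sigma_iG_i\otimes H_i$.

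*The process is short.* Put $B=(16\Lambda/\delta^2)^{1/c}$ and $B_i=B+\sum_{j<i}\sigma_j$. We have $\Lambda\sigma^c\le\delta^2/16+B\sigma$ for all $\sigma\ge0$, and $\Lambda\zeta^c\le\delta^2/16$ for large $C$. Applying (5) with $A=R_i$ gives

$$e_i=\langle R_i,U\rangle-\sum_{j<i}\sigma_j\langle R_i,G_j\otimes H_j\rangle\le e_i/2+B_i\sigma_i.$$

Thus $\sigma_i\ge e_i/(2B_i)$, and

$$e_{i+1}=e_i-\sigma_i^2\le e_i\Big(1-\frac{\sigma_i}{2B_i}\Big),\qquad B_{i+1}=B_i\Big(1+\frac{\sigma_i}{B_i}\Big).$$

It follows that $e_i^2B_i$ is nonincreasing, and so is at most $B$. At every step, therefore,

$$\sigma_i\ge\frac{e_i^3}{2B}\ge\sigma_*:=\frac{\delta^6}{128B}.$$

The process stops within $\sigma_*^{-2}$ steps.

*The factors inherit (5).* Maximality gives $\sigma_iH_i=G_i\lrcorner R_i$. When $b\le2r$, it also gives $\sigma_iG_i=H_i\lrcorner R_i$. We claim that every test tensor $A$ in (5) satisfies

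$$|A\lrcorner R_{i+1}|\le|A\lrcorner R_i|+\operatorname{cor}(A). \tag{8}$$

If $A$ avoids the slots of $G_i$, then the step is an orthogonal projection on slots that $A$ does not touch, and the norm cannot increase. The same holds if $b\le2r$ and $A$ avoids the slots of $H_i$. Two cases remain.

- If $b>2r$ and $A$ meets the slot of $G_i\in\mathcal N$, then $|A\lrcorner(G_i\otimes H_i)|\le\operatorname{fac}(A)\le\operatorname{cor}(A)$.
- If $b\le2r$ and $A$ meets both factors, then $A\lrcorner(G_i\otimes H_i)$ is a flattening of $A$ multiplied on each side by a matrix of Frobenius norm $1$. Its norm is at most $\operatorname{flat}(A)=\operatorname{cor}(A)$.

Since $\sigma_i\le1$, this proves (8). Hence each $H_i$ satisfies (5) with $(\Lambda+\sigma_*^{-2})/\sigma_*$ in place of $\Lambda$. When $b\le2r$, so does each $G_i$.

By induction, approximate these factors to accuracy $\delta\sigma_*^2/6$ by combinations of atoms. When $b>2r$, leave $G_i$ as it is. The resulting products are atoms of order $b$. Each $G_i\otimes H_i$ is approximated to within $\delta\sigma_*^2/2$, and the final residual has norm at most $\delta/2$. So the total error is at most $\delta$. All the parameters that occur are polynomial in $\Lambda/\delta$. $\square$

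### Proof of Lemma 8

We use the following bound [19, Theorem I]. For independent centered $d_1\times d_2$ matrices $X_i$ with sum $X$,

$$\mathbb E|X|_{\mathrm{op}}\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i|X_i|_{\mathrm{op}}^2\big)^{1/2},$$

where $v=\max(|\mathbb EXX'|_{\mathrm{op}},|\mathbb EX'X|_{\mathrm{op}})$.

Let $Y=ZV$, where $V$ is a fixed matrix with orthonormal columns. Write its size as $d_1\times d_2$, so that $d_1=n^a\le T$. Since $|\psi|\le1$, (F1) gives

$$\mathbb E\langle Y,B\rangle^2\le p!\,|B|^2\quad\text{for every matrix }B.$$

Taking $V=I$ and $B=M$ shows that $|M|^2\le p!$.

The same inequality bounds $|\mathbb EYY'|_{\mathrm{op}}$ and $|\mathbb EY'Y|_{\mathrm{op}}$ by $C\max(d_1,d_2)$. Also, $|Y|$ is at most the length of a matrix-valued polynomial whose squared norm is at most $Cd_1d_2$. By (F2), the maximum of $|Y|^2$ over a batch thus has expectation at most $Cd_1d_2\log^p(3T)$. Put $K=C\log^C(3nT)$. Since $d_1\le T$, the batch mean $\hat Y$ satisfies

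$$\mathbb E|\hat Y-\mathbb EY|_{\mathrm{op}}\le K\sqrt{\max(d_1,d_2)/T}. \tag{9}$$

With $E_i=\hat M_i-M$, we have

$$\hat M_1\hat M_2'-MM'=E_1\hat M_2'+ME_2'.$$

Condition on the second batch, and let the columns of $V$ span the row space of $\hat M_2$. This space has dimension at most $n^a$, and $|E_1\hat M_2'|_{\mathrm{op}}\le|E_1V|_{\mathrm{op}}|\hat M_2|_{\mathrm{op}}$. Apply (9) to $E_1V$, and then to $E_2$:

$$\mathbb E|E_1\hat M_2'|_{\mathrm{op}}\le K\sqrt{\frac{n^a}{T}}\left(\sqrt{p!}+K\sqrt{\frac{\max(n^a,n^{j^*-a})}{T}}\right).$$

Using the row space of $M$ in the same way gives $\mathbb E|ME_2'|_{\mathrm{op}}\le K\sqrt{p!\,n^a/T}$.

Finally, $a\le r$ and $a+\max(a,j^*-a)\le2r$. So the sum of the two bounds is at most

$$CK^2\big(\sqrt{n^r/T}+n^r/T\big)\le CK^2\sqrt{n^r/T}.\qquad\square$$
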